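# Minimax Regret of Secure Server Selection under Jamming with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** An IoT device repeatedly offloads tasks to one of $K$ edge servers with adversarial security risks, while a jammer blocks some of them. Over $T$ slots, the regret is of order $\sqrt{KT}$ for i.i.d. jamming and $K\sqrt T$ for adversarial jamming, up to logarithms. This paper determines the rates in between. For a stochastic jammer with an unknown law and a memory of $\tau$ slots, the minimax regret is $\sqrt{sKT}$, where $s$ is $\tau\sqrt{K/T}$ clipped to $[1,K]$. This holds up to factors $\ln K$ and $s^{\varepsilon}$ once $T$ exceeds a fixed power of $K$. Memory is thus harmless up to $\sqrt{T/K}$ slots, after which a new rate $K^{3/4}\tau^{1/2}T^{1/4}$ takes over. Memory can also erase the value of cooperation among devices.

## I. Introduction

Edge computing lets low-power devices hand their tasks to nearby servers, some of which may be compromised or jammed. Li, Chen and Giannakis [1] cast the choice of server as a bandit problem with sleeping arms [2], [3]. Their main theorem concerns stochastic jamming and states a regret of ${\cal O}(\sqrt{KT\ln K})$, with a refinement for side observations. For adversarial jamming, exponential weights over all $K!$ server lists achieve ${\cal O}(K\sqrt{T\ln K})$ [1], [3].

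Existing guarantees for stochastic availability and adversarial losses assume independence across slots. Following [2], [4], [5], Schneider and Zimmert [6] obtained $\tilde{\cal O}(\sqrt{KT})$ for an arbitrary unknown i.i.d. law, and [7] extended their method to a fixed feedback graph. Markovian action sets are treated in [8], for linear bandits with stochastic rewards.

Jamming, however, comes in bursts. If the jammer remembers $\tau$ slots, interleaving $\tau$ copies of [6] gives $\tilde{\cal O}(\sqrt{\tau KT})$. This is no better than the adversarial bound once $\tau\ge K$.

Our contributions are the following.

**c1)** We extend the stochastic-jamming guarantee to every jammer with memory $\tau$, including hidden-state and time-varying ones (Theorem 1).

**c2)** We prove a nearly matching lower bound for every $\tau$ (Theorem 2). For large $T$, this yields three regimes.

| Memory | Minimax regret |
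|---|---|
| $\tau\le\sqrt{T/K}$ | $\sqrt{KT}$ |
| $\sqrt{T/K}\le\tau\le\sqrt{KT}$ | $K^{3/4}\tau^{1/2}T^{1/4}$ |
| $\tau\ge\sqrt{KT}$ | $K\sqrt T$ |

**c3)** We show that the side-observation refinement of [1] cannot extend to such jammers (Theorem 3).

Several tools are borrowed. The route through Bayesian regret and information is from [9]–[11]. Snapshots calibrated on fresh samples are used in [6], and virtual samples in [12]. We also use Berbee's coupling [13] and the parallel sum of matrices [14], in a fixed point reminiscent of leverage-score reweighting [15]. The lower bound adapts the second-moment method for planted tensors [16].

**Notations.** $e_k$ is a unit vector, $X^+$ the pseudo-inverse, and $\|X\|_\infty$ the largest absolute row sum. $\mathrm{Ent}$ is entropy and $I(\cdot\,;\cdot)$ is mutual information. The sign $\lesssim$ hides absolute constants. Throughout, $2\le K\le T$.

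## II. Models and Problem Statements

### A. Modeling preliminaries

The regret in [1] is defined per device, so we fix one device. In slot $t$ it sees a nonempty set $A_t\subseteq\{1,\dots,K\}$ of accessible servers, selects $a_t\in A_t$, and observes the risk $r_t(a_t)$.

*Security risk.*

**(as1)** The vectors $r_t\in[0,1]^K$ are arbitrary and fixed in advance.

*Jamming attacks.*

**(as2)** The process $\{A_t\}$ is independent of the device's internal randomness. There is a distribution $D$ such that, for all $t\ge\tau$,
$$\mathbb E\,\big\|\mathbb P(A_t\in\cdot\mid A_1,\dots,A_{t-\tau})-D\big\|_{\rm TV}\le T^{-2}.$$

The law of the process may depend on the risk sequence. An i.i.d. jammer has $\tau=1$. One driven by a hidden Markov chain with mixing time $t_{\rm mix}$ has $\tau={\cal O}(t_{\rm mix}\ln T)$.

*Device cooperation.* After selecting, the device may also be told a set ${\cal S}_t$ of servers and their risks. Only Theorem 3 involves these side observations.

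For a server list $\sigma$, let $\sigma(A)$ be its first server in $A$. The regret is
$${\rm Reg}_T=\max_\sigma\ \mathbb E\sum_{t=1}^T\big[r_t(a_t)-r_t(\sigma(A_t))\big].$$
This is at least the expected regret of [1], whose list is sorted by total risk. The two coincide when every $A_t$ has law $D$. Let $R^*$ be the least worst-case regret of a policy that knows only $K,T,\tau$ and has no side observations.

**Remark 1.** We do not build on the SAVE-S algorithm of [1], since its estimator favors rarely accessible servers. Take $r_t=(1/2,1)$ and i.i.d. sets, with $A_t=\{1,2\}$ with probability $1/8$ and $A_t=\{1\}$ otherwise. After $t$ slots, the cumulative estimate for server 1 exceeds $3t/16$ with probability $1-o(1)$, while that for server 2 has mean at most $t/8$. Server 2 then has the larger weight with probability at least $1/3-o(1)$, and the regret is linear. The rate stated in [1] is nevertheless attainable up to logarithms by [6].

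### B. Reformulation as a Bayesian problem

Write $y_t=\mathbf 1-r_t$ for the gains. An environment $\cal E$ consists of a gain sequence, a jamming law with its $D$, and a list. Call it *exact* if the gains are binary and the distance in (as2) is zero.

Draw $\cal E$ from a prior. Let $\sigma$ be its list, replaced by an independent uniform list with probability $1/T$. The Bayesian regret is $\mathbb E\sum_t[y_t(\sigma(A_t))-y_t(a_t)]$.

**Lemma 1.** *If every finitely supported prior on exact environments admits a policy with Bayesian regret at most $R$, then $R^*\le R+{\cal O}(1)$. The same holds with $D$ fixed and known.*

*Proof.* See Appendix A.

Fix such a prior. Let ${\cal F}_t$ be the observations and selections through slot $t$, and ${\cal H}_t=({\cal F}_{t-1},A_t)$. After slot $T$, continue with zero gains and i.i.d. sets from $D$.

## III. Edge Computing under Jamming with Memory

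The selection $e_{\sigma(A_t)}$ of the benchmark can be replaced by any vector with the same mean given the distant past. We construct a replacement that is cheaper to learn. Fix $\Lambda\in[1,K]$ and a large constant $c_0$, and set
$$N=\lceil c_0K^4\ln T\rceil,\qquad \gamma=\sqrt{\Lambda/K}\,/N,\qquad \rho=T^{-6}.$$

### A. Smoothing the benchmark via a server graph

Let $\Omega=(A',A''_1,\dots,A''_{N-1})$ be *virtual* sets, drawn once and independently from $D$, and never shown to the device. Put $k'=\sigma(A')$. Because $\sigma$ is uniform with probability $1/T$, every posterior of $k'$ below gives each $k\in A'$ probability at least $1/(KT)$.

Block $j$ consists of the slots $(j-1)N\tau<t\le jN\tau$. For $j\ge3$, let $t_j$ minimize $I(\sigma;A'\mid{\cal F}_t)$ over the times $t=(j-3)N\tau+i\tau$, $0\le i<N$. This time is determined by the prior and the policy in earlier blocks. The snapshot for block $j$ is
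$$p_A(k)=\mathbb P(k'=k\mid A'=A,{\cal F}_{t_j}),\qquad P_A={\rm diag}(p_A).$$
If the conditioning event is null, take $p_A$ uniform on $A$.

Let $L=KI-\mathbf 1\mathbf 1^\top$. For a Laplacian $G$ on the servers with all edge weights in $[\rho,\rho+1]$, define
$$M_A=(P_A+\Lambda G)^{-1}P_A,\qquad H_A=P_A(I-M_A).$$
Let $\hat{\mathbb E}$ average over the $N$ sets seen in slots $(j-2)N\tau+i\tau$, $0\le i<N$. The graph for block $j$ is a solution of
$$G=\rho L+\hat{\mathbb E}H_A.\tag{1}$$

For a slot $t$ of the block, let $\tilde{\mathbb E}$ average over $A_t,A''_1,\dots,A''_{N-1}$. Set
$$\Gamma=\rho L+\tilde{\mathbb E}H_A,\qquad \Delta=\Lambda(\tilde{\mathbb E}M_A-\hat{\mathbb E}M_A),$$
$$B_t=\mathbb 1\{\|\Delta\|_\infty\le\tfrac12\}\,H_{A_t}\Gamma^+H_{A'}P_{A'}^+.$$
The smoothed benchmark is
$$\chi_t=M_{A_t}^\top e_{\sigma(A_t)}+B_te_{k'}.\tag{2}$$

The first term blurs the benchmark so that it behaves like a choice among $K/\Lambda$ servers. The second restores the mean. It depends on $\sigma$ only through $k'$, whose entropy is at most $\ln K$.

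### B. Server selection policy

The device tries to play the posterior mean of (2), which is $b_t+c_t$ with
$$b_t=\mathbb E[M_{A_t}^\top e_{\sigma(A_t)}\mid{\cal H}_t],\qquad c_t=\mathbb E[B_te_{k'}\mid{\cal H}_t].$$
This vector sums to one, but may have negative entries when the snapshot is stale. An alarm detects this. Its effect is delayed by $\tau$ slots so that it introduces no bias.

**Algorithm 1** (slot $t$ of block $j$).

1. If $j\ge3$, let the alarm time $\nu_j$ be the first slot of the block in which $|c_t(a)|>\gamma p_{A_t}(a)$ for some $a$. Put $\nu_j=\infty$ if there is none.
2. If $j\ge3$ and $t<\nu_j+\tau$, the slot is *smooth*. Let $q_t$ be a distribution on $A_t$ closest to $b_t+c_t$ in $\ell_1$, subject to $q_t\ge\max\{b_t/2,\gamma p_{A_t}\}$.
3. Otherwise the slot is *plain*, and $q_t=\mathbb P(\sigma(A_t)=\cdot\mid{\cal H}_t)$.
4. Draw $a_t\sim q_t$.

### C. Regret analysis

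**Theorem 1.** *Under (as1) and (as2),*
$$R^*\lesssim\sqrt{KT\ln K}+(K\ln K)^{3/4}\,\tau^{1/2}\,T^{1/4}+K^9\sqrt\tau\,\ln^2T.$$
*The last term can be omitted if $T\ge K^{34}$. It can be omitted for all $T$ if the device knows $D$, even when the jammer's dynamics are unknown.*

*Proof.* See Appendix D.

For large $T$, the rate stated in [1] therefore survives a memory of $\sqrt{T/(K\ln K)}$ slots. At $\tau=\sqrt T$ the bound is $\tilde{\cal O}(K^{3/4}\sqrt T)$, whereas the earlier results give $\tilde{\cal O}(K\sqrt T)$.

## IV. Limits Imposed by Memory

### A. A nearly matching lower bound

Let $s=\min\{K,\max\{1,\tau\sqrt{K/T}\}\}$.

**Theorem 2.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that $R^*\ge c_\varepsilon s^{-\varepsilon}\sqrt{sKT}$ whenever $T\ge K^3$. This holds even if $D$ is known and every $A_t$ has law $D$.*

*Proof.* See Appendix E.

Theorems 1 and 2, together with the ${\cal O}(K\sqrt{T\ln K})$ bound for arbitrary jamming [3], give the following.

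**Corollary 1.** *Let $T\ge K^{34}$, or let $T\ge K^3$ and $D$ be known. Then, for every $\tau$,*
$$c_\varepsilon s^{-\varepsilon}\sqrt{sKT}\le R^*\lesssim\sqrt{sKT}\,\ln K.$$

### B. The value of cooperation

With $K-1$ side observations per slot, the bound stated in [1] becomes ${\cal O}(\sqrt{T\ln K})$. No such gain can be guaranteed under memory.

**Theorem 3.** *Let $K\ge5$ and $\tau,T\ge K^3$. For every policy there is an instance satisfying (as1) and (as2), with $|{\cal S}_t|=K-1$ in every slot, on which ${\rm Reg}_T\gtrsim\sqrt{KT}$.*

*Proof.* See Appendix F.

## V. Conclusions

The minimax regret was determined for every memory length, up to factors $\ln K$ and $s^\varepsilon$. The upper bound passes through the minimax theorem, so it does not supply an efficient algorithm. It needs $\tau$ as an input, and its requirement on $T$ for unknown $D$ is large. The lower bounds use jammers that know the risk sequence, so time-homogeneous Markov jammers may be easier.

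## Appendix

### A. Proof of Lemma 1

For each $t\ge\tau$, use fresh randomness to couple $A_t$ maximally with a set $\tilde A_t\sim D$, conditionally on $A_1,\dots,A_{t-\tau}$ [13]. Put $\tilde A_t=A_t$ for $t<\tau$. Then $\tilde A_t$ is independent of $\tilde A_1,\dots,\tilde A_{t-\tau}$. The two processes differ with probability at most $1/T$, which changes the regret by ${\cal O}(1)$.

The device can replace each observed gain by a Bernoulli draw with that mean. This amounts to drawing a binary gain table in advance, and preserves the expected regret against each list.

On exact environments there are finitely many deterministic policies, and the regret is bounded. The minimax theorem thus equates the minimax regret with the supremum of the optimal Bayesian regret over finitely supported priors. Randomizing the list costs at most 1. ∎

### B. Properties of the server graph

Abbreviate $p=p_{A_t}$ and $p'=p_{A'}$, and likewise $P,P',M,M',H,H'$. Write $B=B_t$.

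**Lemma 2.**

*(a) Equation (1) has a solution. The rows of $M_A$ are distributions on $A$, with $M_A(k,a)\le M_A(a,a)$ and $M_A^\top p_A=p_A$. Moreover,*
$$0\preceq H_A\preceq P_A,\qquad H_A\preceq\Lambda G,\qquad {\rm tr}\,M_A=1+{\rm tr}(G^+H_A)/\Lambda.$$

*(b) We have $\mathbf 1^\top B=0$, $Bp'=0$, and*
$$\sum_k|B(a,k)|\,p'(k)\le4\Lambda p(a),\qquad\sum_a|B(a,k)|\le4\Lambda.\tag{3}$$
*If $B\ne0$, then $\Gamma^+G\Gamma^+\preceq4G^+$.*

*(c) Let $\mu\le\Lambda$ be the least number with $\mathbb E_{A\sim D}H_A\preceq\mu G$. With probability at least $1-2T^{-6}$, both $\mu\le2$ and $\|\Delta\|_\infty\le1/2$.*

*Proof.* (a) The vector $M_Ax$ is the unique minimizer of
$$(x-z)^\top P_A(x-z)+\Lambda z^\top Gz$$
over $z$, and the minimum is $x^\top H_Ax$. Taking $z=0$ and $z=x$ gives the matrix inequalities.

For $x=e_a$, clipping $z$ to $[0,\max\{z(a),0\}]$ does not increase the objective. Hence $0\le M_A(k,a)\le M_A(a,a)$. Also $M_A\mathbf 1=\mathbf 1$, the columns outside $A$ vanish, and $P_AM_A$ is symmetric. These facts give $M_A^\top p_A=p_A$ and show that $H_A$ is a Laplacian with weights in $[0,1]$. Brouwer's theorem now solves (1). The identity $H_A=\Lambda GM_A$ gives the trace formula.

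(b) The same identity and (1) give $\Gamma=G(I+\Delta)$, where $\Delta\mathbf 1=0$. Suppose $\|\Delta\|_\infty\le1/2$. The eigenvalues of $\Delta$ then have modulus at most $1/2$, so $G/2\preceq\Gamma\preceq3G/2$. Up to adding constants to its columns,
$$\Gamma^+H'=\Lambda(I+\Delta)^{-1}M'.\tag{4}$$
Thus $BP'=\Lambda P(I-M)(I+\Delta)^{-1}M'$, which proves the first bound in (3). Transposing and exchanging the roles of $A_t$ and $A'$ proves the second. The two identities follow from $H\mathbf 1=H'\mathbf 1=0$.

(c) Given $({\cal E},{\cal F}_{t_j})$, each of $\hat{\mathbb E}$ and $\tilde{\mathbb E}$ averages $N$ i.i.d. sets from $D$. Since $P_A+\Lambda G\succeq\rho I/2$, the map $G\mapsto M_A$ is $T^{{\cal O}(1)}$-Lipschitz.

Apply Hoeffding's inequality to $(M_Az)(k)\in[-1,1]$ for every $k$, every $z\in\{\pm1\}^K$, and every $G$ in a net of size $T^{{\cal O}(K^2)}$. For $c_0$ large, each average of $M_A$ is within $1/(4K)$ of $\mathbb E_DM_A$ in $\|\cdot\|_\infty$, uniformly in $G$, except with probability $T^{-6}$. This bounds $\Delta$. The argument of (b), with $\mathbb E_D$ in place of $\tilde{\mathbb E}$, bounds $\mu$. ∎

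In plain slots, redefine $\chi_t=e_{\sigma(A_t)}$.

**Lemma 3.** *For every $t$, $\ |\mathbb E\langle\chi_t-e_{\sigma(A_t)},y_t\rangle|\lesssim1/T$.*

*Proof.* Condition on $({\cal E},\sigma,{\cal F}_{t-\tau})$. This fixes $y_t$, the snapshot, $G$, and whether $t$ is smooth. In a smooth slot, $A_t$ and the virtual sets are then i.i.d. from $D$.

The matrices $\Gamma$ and $\Delta$ are symmetric functions of $A_t,A''_1,\dots,A''_{N-1}$. We may therefore replace $H$ by $\tilde{\mathbb E}H_A=\Gamma-\rho L$ in the mean of $Be_{k'}$. On the event $\|\Delta\|_\infty\le1/2$, the term $\Gamma$ contributes
$$H'P'^+e_{k'}=e_{k'}-M'^\top e_{k'}.$$
By (4), the term $\rho L$ contributes at most $\rho\cdot2K^2\cdot2\Lambda KT\le4/T$ in $\ell_1$. The complementary event is negligible by Lemma 2(c). Finally, $e_{k'}-M'^\top e_{k'}$ has the same mean as $e_{\sigma(A_t)}-M^\top e_{\sigma(A_t)}$. ∎

### C. Information bounds

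Let $\pi_t=\mathbb P(k'=\cdot\mid{\cal H}_t,\Omega)$. For $Z\in\{\sigma,\Omega\}$ and $k\in A'$, put
$$\delta_t^Z(a)=\mathbb E[y_t(a)\mid{\cal H}_t,Z]-\mathbb E[y_t(a)\mid{\cal H}_t],$$
$$\delta_t(a,k)=\mathbb E[y_t(a)\mid{\cal H}_t,\Omega,k'=k]-\mathbb E[y_t(a)\mid{\cal H}_t,\Omega].$$

**Lemma 4.** *We have*
$$\mathbb E\sum_{t,a}q_t(a)\delta_t^Z(a)^2\le{\rm Ent}(Z),\qquad \mathbb E\sum_{t,a,k}q_t(a)\pi_t(k)\delta_t(a,k)^2\le\ln K,\tag{5}$$
$$\mathbb E\sum_{t,a}\sum_{k\in A'}q_t(a)\delta_t(a,k)^2\le K\ln(KT).\tag{6}$$

*Proof.* By Pinsker's inequality, the slot-$t$ terms in (5) are bounded by $I(Z;a_t,y_t(a_t)\mid{\cal H}_t)$ and $I(k';a_t,y_t(a_t)\mid{\cal H}_t,\Omega)$. Sum using the chain rule.

For (6), Bayes' rule and Pinsker's inequality show that observing $y_t(a)$ lowers the expected log-posterior of $k$ by at least $2\delta_t(a,k)^2$. Observing $A_{t+1}$ cannot raise it, by Jensen's inequality. The log-posterior stays in $[-\ln(KT),0]$. ∎

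Next we measure how stale the snapshot is. For $k\in A'$, let $x_t(k)=\pi_t(k)/p'(k)-1$. With $\varphi(x)=\min\{x^2,|x|\}$, define
$$u_t=\sum_kp'(k)\varphi(x_t(k))\le2,\qquad v_t=\sum_k\varphi(x_t(k)).$$
Also let $U_t=\{a:b_t(a)<p(a)/2\}$ and $w_t=p(U_t)$. Call a slot of block $j$ *critical* if $\nu_j\le t<\nu_j+\tau$.

**Lemma 5.** *Summing over blocks $j\ge3$,*
$$\mathbb E\sum_tu_t\lesssim N\tau\ln K,\qquad \mathbb E\sum_tv_t\lesssim N\tau K\ln T,\qquad \mathbb E\sum_tw_t\lesssim N\tau K\ln K,$$
$$\mathbb E\sum_{t\ \rm critical}u_t\lesssim\tau\ln K,\qquad \mathbb E\sum_{t\ \rm critical}w_t\lesssim\tau K\ln K,\qquad \mathbb E\sum_{j:\nu_j<\infty}v_{\nu_j}\lesssim K\ln T.$$

*Proof.* Let $F(\pi)$ be either $-\sum_k\pi(k)\ln\pi(k)$ or $\sum_{k\in A'}\ln\pi(k)$. Both are concave. The Bregman divergence of $-F$ between $\pi_t$ and $p'$ is at least $u_t/4$ in the first case and $v_t/4$ in the second. Put
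$$f_i=\mathbb EF\big(\mathbb P(k'=\cdot\mid A',{\cal F}_{iN\tau})\big).$$

Let $\nu$ be an $({\cal H}_t)$-stopping time with values in block $j$. Since $\mathbb E[\pi_\nu\mid A',{\cal F}_{t_j}]=p'$, the expected divergence at $\nu$ is
$$\mathbb EF(p')-\mathbb EF(\pi_\nu)\le f_{j-3}-f_{j+1}.$$
The inequality holds because further conditioning lowers $\mathbb EF$, and block $j+1$ contains $N$ fresh i.i.d. sets that can stand in for the $A''_i$.

The right side sums over $j$ to at most $4\ln K$, respectively $4K\ln(KT)$. Apply this to each fixed position in the blocks, and to the times $\nu_j+i$ for $0\le i<\tau$, truncated at the block's end. This proves the claims on $u$ and $v$.

For $w$, let $\Pi_t$, $\Pi$ and $\Pi^A$ be the posteriors of $\sigma$ given ${\cal H}_t$, given ${\cal F}_{t_j}$, and given $({\cal F}_{t_j},A'=A)$. The distributions $b_t$ and $p$ are the images of $\Pi_t$ and $\Pi^{A_t}$ under one Markov kernel. Also $w_t$ is at most a constant times their squared Hellinger distance. Data processing and the triangle inequality give
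$$w_t\lesssim{\rm KL}(\Pi_t\|\Pi)+{\rm KL}(\Pi^{A_t}\|\Pi).$$

At any stopping time in block $j$, the first term has mean at most the information about $\sigma$ gained in blocks $j-2,j-1,j$. These amounts sum to at most $3K\ln K$, and we argue as before.

In each slot, the second term has mean $I(\sigma;A'\mid{\cal F}_{t_j})$. Now $I(\sigma;A'\mid{\cal F}_t)=I(\sigma;A_{t+\tau}\mid{\cal F}_t)$. By the choice of $t_j$, this mean is at most $1/N$ times the information gained in block $j-2$. Its sum over *all* slots is therefore at most $\tau K\ln K$. ∎

### D. Proof of Theorem 1

Let $\bar\chi_t=\mathbb E[\chi_t\mid{\cal H}_t]$. By Lemma 3, the Bayesian regret is at most
$$\mathbb E\sum_t\|\bar\chi_t-q_t\|_1+\mathbb E\sum_t\langle\chi_t-\bar\chi_t,y_t\rangle+{\cal O}(1).\tag{7}$$

**Step 1: the first sum.** Plain slots contribute zero. In a smooth slot, the lower bounds imposed on $q_t$ have total mass at most one. Hence $\|\bar\chi_t-q_t\|_1$ is twice the total amount by which $b_t+c_t$ falls below them. As $\gamma\le1/4$,
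$$\tfrac12\|\bar\chi_t-q_t\|_1\le\gamma w_t+\sum_{a\in U_t}|c_t(a)|+\sum_{a\notin U_t}\big(|c_t(a)|-p(a)/4\big)_+.\tag{8}$$
Before the alarm, the right side is at most $2\gamma w_t$.

For a critical slot, write $c_t=\mathbb E[BP'x_t\mid{\cal H}_t]=c^{(1)}+c^{(2)}$, by splitting $x_t$ into $x^{(1)}=\min\{x_t,1\}$ and $(x_t-1)_+$. By (3),
$$\|c^{(2)}\|_1\le4\Lambda\,\mathbb E[u_t\mid{\cal H}_t].$$

To bound $c^{(1)}$, first condition also on $\cal E$ and the $A''_i$. This fixes $\Gamma,\Delta,\mu$ and leaves $A'\sim D$. Let $h=\mathbb E_{A'}[H'x^{(1)}]$. Cauchy–Schwarz and $H'\preceq P'$ give $h^\top G^+h\le\mu\,\mathbb E_{A'}u_t$. Since $HP^+H\preceq H\preceq\Lambda G$, Lemma 2(b) and Jensen's inequality yield
$$g_t^2:=\sum_a\frac{c^{(1)}(a)^2}{p(a)}\le4\Lambda\,\mathbb E[\mu u_t\mid{\cal H}_t].$$

Using $(x-p/4)_+\le x^2/p$, the right side of (8) is at most
$$\gamma w_t+g_t\sqrt{w_t}+g_t^2+\|c^{(2)}\|_1.$$
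Lemmas 2(c) and 5 and Cauchy–Schwarz now bound the first sum in (7) by a constant times
$$\gamma N\tau K\ln K+\tau\sqrt{K\Lambda}\ln K+\Lambda\tau\ln K\lesssim\tau\sqrt{K\Lambda}\,\ln K.\tag{9}$$

**Step 2: the number of plain slots.** By (3), an alarm implies $\mathbb E[\|x_t\|_\infty\mid{\cal H}_t]>\gamma/(4\Lambda)$. Since $\|x_t\|_\infty\le\sqrt{v_t}+v_t$, it follows that
$$\mathbb E[v_t\mid{\cal H}_t]\gtrsim(\gamma/\Lambda)^2\ge(NK)^{-2}.$$
By Lemma 5, the expected number of alarms is ${\cal O}(N^2K^3\ln T)$. The expected number of plain slots is thus $T_{\rm p}\lesssim N^3K^3\tau\ln T$.

**Step 3: the blurred benchmark.** Let $\xi_t=M^\top e_{\sigma(A_t)}$ in smooth slots and $\xi_t=e_{\sigma(A_t)}$ in plain slots. Its contribution to the second sum in (7) is $\mathbb E\sum_{t,a}\xi_t(a)\delta_t^\sigma(a)$.

In a smooth slot, $\mathbb E[\xi_t(a)^2\mid{\cal H}_t]\le M(a,a)b_t(a)$. So $\sum_a\xi_t(a)^2/q_t(a)$ has conditional mean at most $2\,{\rm tr}\,M$, and $\mathbb E\,{\rm tr}\,M\lesssim K/\Lambda$ by Lemma 2. In a plain slot this conditional mean is at most $K$.

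Cauchy–Schwarz and (5), with ${\rm Ent}(\sigma)\le K\ln K$, bound the contribution by a constant times
$$K\sqrt{T\ln K/\Lambda}+K\sqrt{T_{\rm p}\ln K}.\tag{10}$$

**Step 4: the correction.** In a smooth slot,
$$\mathbb E[\langle Be_{k'}-c_t,y_t\rangle\mid{\cal H}_t]=\mathbb E\Big[\sum_a(B\pi_t)(a)\delta_t^\Omega(a)+\sum_{a,k}\pi_t(k)B(a,k)\delta_t(a,k)\,\Big|\,{\cal H}_t\Big].\tag{11}$$
By (3),
$$|(B\pi_t)(a)|\le4\Lambda p(a)\|x_t\|_\infty,\qquad \|B\pi_t\|_1\le4\Lambda\min\{1,\|x_t\|_\infty\}.$$
Since $q_t\ge\gamma p$, we get $\sum_a(B\pi_t)(a)^2/q_t(a)\le16\Lambda^2v_t/\gamma$. Use (5), Lemma 5, ${\rm Ent}(\Omega)\le NK$ and $\Lambda^2/\gamma\le NK^2$. Over all slots, the first term of (11) then contributes
$${\cal O}\big(\sqrt{N^3K^4\tau\ln T}\big).\tag{12}$$

In the second term, consider first the pairs with $a\notin U_t$ and $x_t(k)\le1$. For these, $q_t(a)\ge p(a)/4$ and $\pi_t(k)\le2p'(k)$. On the event $\|\Delta\|_\infty\le1/2$, outside which $B=0$, summing over these pairs gives
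$$\sum\frac{\pi_t(k)B(a,k)^2}{q_t(a)}\le8\,{\rm tr}(H\Gamma^+H'\Gamma^+).$$
Averaging over $A'$ bounds this by $32\mu\,{\rm tr}(G^+H)$, and averaging over $A_t$ by $32\mu^2K$. By Cauchy–Schwarz and (5), these pairs contribute ${\cal O}(\sqrt{KT\ln K})$.

For the remaining pairs, (3) gives
$$\pi_t(k)^2B(a,k)^2\le16\Lambda^2p(a)\big(1+x_t(k)\big),$$
$$\sum_{k:\,x_t(k)\le1}\pi_t(k)^2B(a,k)^2\le64\Lambda^2p(a)^2.$$
Use the first bound when $x_t(k)>1$, and the second for $a\in U_t$. Then
$$\sum\frac{\pi_t(k)^2B(a,k)^2}{q_t(a)}\lesssim\frac{\Lambda^2(v_t+w_t)}{\gamma}.$$
By Cauchy–Schwarz, (6) and Lemma 5, their contribution is also bounded by (12).

**Step 5: choice of $\Lambda$.** Collecting terms and applying Lemma 1,
$$R^*\lesssim K\sqrt{T\ln K/\Lambda}+\tau\sqrt{K\Lambda}\,\ln K+K^9\sqrt\tau\ln^2T.$$
Take $\Lambda=\min\{K,\sqrt{KT/\ln K}/\tau\}$. If this is below 1, the claim already follows from the ${\cal O}(K\sqrt{T\ln K})$ bound. For $T\ge K^{34}$ we have $K^{33/4}\ln^2T\lesssim T^{1/4}$, so the last term is absorbed.

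**Known $D$.** Take $N=1$, $\gamma=\Lambda/(4K)$, and $\hat{\mathbb E}=\tilde{\mathbb E}=\mathbb E_D$. Then $\Gamma=G$, $\Delta=0$ and $\mu\le1$. Lemma 3 follows directly from $\mathbb E_DH_A=G-\rho L$, and (9) and (10) still hold. Blocks have length $\tau$, so only the first two are plain. They cost ${\cal O}(K\sqrt{\tau\ln K})$, which is absorbed because $K\le T$.

The first term of (11) vanishes, since $\Omega=A'$ is now independent of the environment and the history. Pairs with $x_t(k)\le1$ contribute ${\cal O}(\sqrt{KT\ln K/\gamma})$, by the trace bound with $q_t\ge\gamma p$. By (3), the other pairs contribute at most $8\Lambda\,\mathbb E\sum_tu_t\lesssim\Lambda\tau\ln K$. The same choice of $\Lambda$ finishes the proof. ∎

### E. Proof of Theorem 2

Here and in Appendix F, gains lie in $[-1,1]$ and risks are $(1-y)/2$. Let $f(u)=8\cos^2(4\pi u)$ on $[-1/8,1/8]$. This density has a Lipschitz square root, so shifting it by $\theta$ costs ${\cal O}(\theta^2)$ in squared Hellinger distance.

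Fix an integer $d\ge\max\{6,3/\varepsilon\}$ and put $m=\lfloor s/(8d)\rfloor$. If $m$ is bounded in terms of $d$, the claim follows from the bound $\sqrt{KT}/20$ for ordinary bandits [17]. Below, $o(1)$ refers to $m\to\infty$ with $d$ fixed. Set
$$n=\Big\lfloor\frac{K-1}{(d+1)m}\Big\rfloor\ge\frac K{4dm},\qquad T_0=\frac Tn\ge m^3,\qquad \ell=\lceil\sqrt{mT_0}\rceil\le\min\{\tau,T\},$$
$$\alpha=m^{1-3/d}/\sqrt{T_0}=o(1),\qquad \eta=m^{3/2-4/d}/\sqrt{T_0}=o(1).$$

**Servers.** There is an idle server with gain 0, and there are $n$ clusters. Each cluster has $m$ *candidates* and $dm$ *guards* $(i,v)$, where $i\le d$ and $v\le m$. A cluster set consists of all candidates of one cluster and guards $(1,v_1),\dots,(d,v_d)$ of that cluster. Under $D$, the idle server is alone with probability $1/2$; otherwise the set is a uniform cluster set.

Each cluster independently receives a uniform good candidate $l^*$ and uniform signs $z\in\{\pm1\}^m$. Guard $(i,v)$ is *marked* if $z_v=-1$. Put $\psi_z(A)=\prod_iz_{v_i}$. The benchmark lists marked guards first and good candidates next.

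**Gains.** Divide time into blocks of length $\ell$. In each block, each candidate $l$ draws $\zeta_l\sim f$. Each slot draws a fair sign $\omega_t$. Given these, the gains are independent signs with means

- $\eta$ for marked guards and $0$ for other guards;
- $\omega_t\zeta_l+(1-\eta)\alpha\,\mathbb 1\{l=l^*\}$ for candidate $l$.

Let $Q$ be the law of $(\omega_t,y_t)$ given the cluster parameters and $\zeta$.

**Jammer.** For a cluster set $A$ and a sign $\omega$, obtain $Q_{A,\omega}$ from $Q$ by three changes:

- The marked guards in $A$ have gain 1.
- In the cluster of $A$, the offset $(1-\eta)\alpha$ of $l^*$ becomes $\theta(A)=(1-\eta)\alpha(1-\psi_z(A))/\eta\le2m^{-1/2+1/d}$.
- If $A$ contains a marked guard, then $\omega_t=\omega$.

For large $m$, the density $\phi_{A,\omega}=dQ_{A,\omega}/dQ$ is at most $2^{d+2}$. Let $\phi_A$ be its average over $\omega$.

Each block is independently a *burst* with probability $\kappa=2^{d+1}\eta\le1/2$. A burst picks $A$ and $\omega$ uniformly, and in each of its slots shows $A$ with probability $2^{-d-2}\phi_{A,\omega}(\omega_t,y_t)$. In the other, *regular*, blocks, each slot shows each cluster set $A$ with probability
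$$D(A)\,\frac{1-\eta\phi_A(\omega_t,y_t)}{1-\kappa}.$$
The remaining probability always goes to the idle server.

Condition on all variables used to generate the gains. Blocks are then independent, and $A$ has probability $\eta D(A)\phi_A+D(A)(1-\eta\phi_A)=D(A)$ in each slot. So every realization is an instance satisfying (as2) exactly. It suffices to bound the average regret over these instances.

**Regret.** In a burst the device cannot beat the benchmark. Either the benchmark earns the maximal gain 1, or all accessible servers have mean 0.

In a regular slot, each cluster appears with probability at most $1/n$, with uniform guards and independently of the past. Given $A$, the gains have density $(1-\eta\phi_A)/(1-\eta)$ with respect to $Q$. Thus $l^*$ has mean $\alpha\psi_z(A)$ and every other accessible server has mean 0, whatever $\zeta$ is.

A cluster set has no marked guard with probability at least $2^{-d}$. The benchmark therefore earns at least $2^{-d-2}\alpha T$ in regular slots. We claim that in each cluster the expected number of regular plays of $l^*$ is $o(T_0)$. The regret is then at least a $d$-dependent constant times
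$$\alpha T\ge m^{1/2-3/d}\sqrt{KT/(4d)},$$
as required.

**Proof of the claim.** Fix a cluster and reveal the parameters of all other clusters. Reveal also all bursts, their sets, which of their guards are marked, and the mean gains of their accessible servers. The observations inside bursts then carry no further information.

The cluster has at most $2^{d+2}m^{1-4/d}$ bursts in expectation. With probability $1-o(1)$ it has at most $m^{1-3/d}$, and we condition on this.

In the *null model*, delete the shifts $\theta(A)$ and the regular means $\alpha\psi_z(A)$ in this cluster. The data are then independent of $l^*$. By Markov's inequality, $l^*$ reaches $n_0=\lceil T_0m^{-1+1/d}\rceil$ regular plays with probability at most $m^{-1/d}$.

Restoring the shifts changes the law of the revealed means by ${\cal O}(m^{1-3/d}m^{-1+2/d})=o(1)$ in squared Hellinger distance.

Now fix $l^*$ and the revealed data, and restore the regular means for the first $n_0$ plays of $l^*$. Let $\mathbb E_0$ denote expectation before this last change. Given $z$, the likelihood ratio is
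$$W_t(z)=\prod_u\big(1+\alpha\psi_z(A_u)y_u(l^*)\big),$$
where $u$ ranges over those plays up to slot $t$. Each play multiplies the conditional mean of $W_t(z)W_t(z')$ by at most $1+\alpha^2$. Hence $\mathbb E_0[W_t(z)W_t(z')]\le e^{n_0\alpha^2}$.

Let $z,z'$ be independent uniform completions of the revealed signs, and put $V_t=\mathbb E_0(\mathbb E_zW_t(z))^2$. The average of $\psi_z\psi_{z'}$ over the cluster's sets is $(\langle z,z'\rangle/m)^d$. Orthogonality of martingale increments, after dropping the indicator that $l^*$ is played, gives
$$V_t-V_{t-1}\le\frac{\alpha^2}n\,\mathbb E_{z,z'}\Big[\Big(\frac{\langle z,z'\rangle}m\Big)^d\,\mathbb E_0\big[W_{t-1}(z)W_{t-1}(z')\big]\Big].$$

At most $dm^{1-3/d}$ signs were revealed. By Hoeffding's inequality, $|\langle z,z'\rangle|>m^{1-2/d}$ has probability at most $2e^{-m^{1-4/d}/8}$ for large $m$. Therefore
$$V_t-V_{t-1}\le\frac{\alpha^2}n\Big(m^{-2}V_{t-1}+2e^{n_0\alpha^2-m^{1-4/d}/8}\Big).$$
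Here $T\alpha^2/n=m^{2-6/d}$ and $n_0\alpha^2\le2m^{1-5/d}$, so $V_T=1+o(1)$. This change thus also costs $o(1)$ in total variation.

Consequently, under the true law, $l^*$ reaches $n_0$ regular plays with probability $o(1)$. The number of regular appearances of the cluster has second moment at most $2T_0^2$. By Cauchy–Schwarz, the expected number of plays is at most $n_0+o(T_0)=o(T_0)$. ∎

### F. Proof of Theorem 3

Use an idle server and $n=\lfloor(K-1)/2\rfloor$ pairs. Pair $g$ has a safe server with gain 0, a risky server with gain $y_t(g)\in\{\pm1\}$, and a uniform sign $z_g$. Let $\alpha=c\sqrt{n/T}$ for a small constant $c\le1/8$.

In each slot draw a uniform pair $h_t$, and let ${\cal S}_t$ omit only its risky server. Given these, the risky gains are independent, with mean $m_t(g)=z_gn\alpha\,\mathbb 1\{g=h_t\}$.

In each block of $n^3\le\tau$ slots, the jammer draws independent $\zeta_g\sim f$. It shows pair $g$ with probability
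$$\frac1{2n}\cdot\frac{1+m'_t(g)y_t(g)}{1+m_t(g)y_t(g)},\qquad m'_t(g)=\begin{cases}z_gn\alpha+\zeta_g,&g=h_t,\\-\zeta_g/(n-1),&g\ne h_t.\end{cases}$$
Otherwise, with probability at least $3/7$, it shows the idle server. The ratio has mean one over $\zeta_g$, so (as2) holds for every realization of the gains and side-observation sets.

Given $z$, $\zeta$ and the past, pair $g$ appears with probability $1/(2n)$. When it does, $h_t$ is still uniform, so the risky gain has mean $z_g\alpha$. One list makes the better choice in every pair, and each wrong choice loses $\alpha$ in expected gain.

Reveal the numbers $\zeta_g+z_gn\alpha$ for all blocks and pairs. After each slot, reveal also the omitted gain if its pair was shown. Flipping $z_g$ has two effects on the law of these data:

- It shifts one revealed number per block, at squared Hellinger cost ${\cal O}(n^2\alpha^2)$ per block.
- Given these numbers, it changes only slots with $h_t\ne g$. There it moves probability ${\cal O}(\alpha/n)$ between pair $g$ and the idle server, at cost ${\cal O}(\alpha^2/n)$ per slot.

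The total cost is ${\cal O}(T\alpha^2/n)={\cal O}(c^2)$. For small $c$, the device thus errs with probability at least $1/4$ whenever a pair appears. Its regret is $\gtrsim\alpha T\gtrsim\sqrt{KT}$. ∎

## References

[1] B. Li, T. Chen, and G. B. Giannakis, "Secure mobile edge computing in IoT via collaborative online learning," arXiv:1805.03591, 2018.

[2] V. Kanade, H. B. McMahan, and B. Bryan, "Sleeping experts and bandits with stochastic action availability and adversarial rewards," *AISTATS*, 2009.

[3] R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma, "Regret bounds for sleeping experts and bandits," *Machine Learning*, vol. 80, 2010.

[4] G. Neu and M. Valko, "Online combinatorial optimization with stochastic decision sets and adversarial losses," *NeurIPS*, 2014.

[5] A. Saha, P. Gaillard, and M. Valko, "Improved sleeping bandits with stochastic action sets and adversarial rewards," *ICML*, 2020.

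[6] J. Schneider and J. Zimmert, "Optimal cross-learning for contextual bandits with unknown context distributions," *NeurIPS*, 2023.

[7] R. Huang and Z. Huang, "Nearly tight bounds for cross-learning contextual bandits with graphical feedback," arXiv:2502.04678.

[8] K. Buyukkalayci, O. Hanna, and C. Fragouli, "Mixing makes Markovian contexts cheap for linear bandits," arXiv:2603.12530, 2026.

[9] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *JMLR*, vol. 17, 2016.

[10] S. Bubeck, O. Dekel, T. Koren, and Y. Peres, "Bandit convex optimization: $\sqrt T$ regret in one dimension," *COLT*, 2015.

[11] T. Lattimore and C. Szepesvári, "An information-theoretic approach to minimax regret in partial monitoring," *COLT*, 2019.

[12] G. Neu and J. Olkhovskaya, "Efficient and robust algorithms for adversarial linear contextual bandits," *COLT*, 2020.

[13] H. Berbee, *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, 1979.

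[14] W. N. Anderson and R. J. Duffin, "Series and parallel addition of matrices," *J. Math. Anal. Appl.*, vol. 26, 1969.

[15] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," *ITCS*, 2015.

[16] A. Montanari, D. Reichman, and O. Zeitouni, "On the limitation of spectral methods: From the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors," *NeurIPS*, 2015.

[17] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, 2002.
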